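# Search Costs the Logarithm of the Mistake Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Search oracle of Beygelzimer, Hsu, Langford and Zhang returns a counterexample to an entire version space. We determine its deterministic query complexity for linear classifiers in every norm. If the optimal online mistake bound at margin $\gamma$ is $M$, then $\Theta(\log(M/\gamma))$ searches are necessary and sufficient, starting from one unlabeled example and using no labels. The constants are universal. Search also removes the input dimension from nonlinear classes that depend on few directions, including deep networks with a narrow first layer. Finally, we compare it with class conditional queries, and give tight bounds when the searcher has only a finite random database.

## 1 Introduction

A label carries one bit. An active learner that sees only labels therefore needs $\Omega(d\log(1/\epsilon))$ of them to learn a halfspace in $\mathbb R^d$ to error $\epsilon$, even under the uniform distribution (Kulkarni et al., 1993).

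Beygelzimer et al. (2016) added a second oracle, Search, to the usual Label oracle. The learner submits a set of classifiers, and Search looks for an example that all of them get wrong. Their algorithms use such examples to climb a nested sequence of hypothesis classes and to shrink the disagreement coefficient. Labels still do most of the learning, and the label bounds grow linearly with the VC dimension. They ask what makes a counterexample good, how Search compares with class conditional queries, and whether its benefits can be had efficiently and in general.

How much can a counterexample say? For counterexamples to a single classifier the answer is classical: the number needed is the optimal mistake bound $M$ (Littlestone, 1988). We show that for linear classifiers, counterexamples to version spaces reduce this number to its logarithm.

The Euclidean case shows why. Suppose the target is a point $w$ in the unit ball. Searching against balls of different radii, we can find $r$ with $r<\|w\|\le r+\gamma^2$ in about $2\log(1/\gamma)$ queries. The counterexample to the smaller ball is a hyperplane separating that ball from $w$. It cuts off a cap of the larger ball of diameter $O(\gamma)$, in any dimension. So one counterexample, against the right member of a nested sequence, locates the target.

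Our main result is that this strategy is available in every norm, and that it is optimal. A mistake bound of $M$ yields a suitable nested sequence of length $M\cdot\mathrm{poly}(1/\gamma)$. Conversely, a deterministic learner with $s$ searches and $q$ labels must have $2^s(s+q+1)\ge M$. The Perceptron's $1/\gamma^2$ mistakes become $(2+o(1))\log(1/\gamma)$ searches, and the $\log d$ in Winnow's bound becomes $\log\log d$.

This result uses the oracle as originally defined, so the searcher may return any instance. Part of the gain survives with a weaker searcher. With a database of $m$ uniformly random points, a search is worth about $\min\{d,\log m\}$ labels.

**Related work.** Search is a restricted form of the partial equivalence queries of Maass and Turán (1992). Its relatives on a finite pool are class conditional queries (CCQ; Balcan and Hanneke, 2012), seed queries (Bressan et al., 2022) and region queries (Kontonis et al., 2024). The halfspace bounds in these works are at least linear in the dimension. For example, Bressan et al. use $O(d\log(d/\gamma))$ seed queries and prove a lower bound of $\Omega(d\log(1/\gamma))$ for small $\gamma$.

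The Euclidean example above is close to known results on contrastive examples. The nearest point of opposite label determines a halfspace (see Otto et al., 2026; Alavi Razavi Ravari et al., 2026), and Mansouri et al. (2025) find such points by bisecting a radius. We claim little novelty for that case of the upper bound. The new result is the two-sided relation with the mistake bound, for all norms.

Our nested sequences are a midpoint version of the dentability derivation in Banach space theory (Lancien, 1995; Grelier and Raja, 2022). The link between martingales, uniform convexity and online learning is due to Pisier (1975) and Srebro et al. (2011). We prove the single-scale version we need using the experts of Ben-David et al. (2009). Our database algorithm adapts the large-margin Perceptron analysis that Diakonikolas et al. (2023) developed for self-directed learning. Diakonikolas et al. (2024) learn functions of few directions from membership queries, whose number must grow at least linearly with $d$.

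**Organization.** Section 2 gives the setting. Section 3 compares Search with CCQ. Section 4 proves the main theorem and treats finite databases. Section 5 covers nonlinear classes.

## 2 Definitions and Setting

Let $H$ be a class of classifiers $\mathcal X\to\{-1,+1\}$, and let $h^*\in H$ be the target. The learner may draw unlabeled examples from a distribution $D_{\mathcal X}$ and may call the following oracle.

> **Oracle** Search$(V)$, for $V\subseteq H$.
> Returns some $(x,h^*(x))$ such that $h(x)\ne h^*(x)$ for every $h\in V$. Returns $\bot$ if no such $x\in\mathcal X$ exists.

The choice of counterexample is adversarial. For $V=\emptyset$, any correctly labeled example qualifies. For a finite labeled set $T$, let $H(T)$ be the classifiers consistent with $T$. Then Search$(H(T))=\bot$ exactly when $h^*$ agrees with $T$. We call this query a *test* of $T$.

Our algorithms never call Label. Their guarantees therefore hold under arbitrary label noise, given the original model's assumption that Search reports the labels of $h^*$. In lower bounds, Label is noiseless. Logarithms are base 2, and $c,C$ denote positive universal constants.

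**Linear classifiers.** Fix a norm on $\mathbb R^d$ with $d\ge2$. Let $\mathcal X$ be its unit ball, and let $B$ be the unit ball of the dual norm $\|\cdot\|_*$. Let $h_w(x)=+1$ if $\langle w,x\rangle\ge0$, and $h_w(x)=-1$ otherwise. We identify $h_w$ with $w$, and take $H=\{h_w:w\in\mathbb R^d\}$.

The target is some $w^*\in B$. A point $x$ *has margin* if $|\langle w^*,x\rangle|>\gamma$. The learner receives one unlabeled point $x_0$ that has margin, called the *anchor*. It *succeeds* if its output agrees with $h_{w^*}$ at every point that has margin. If $D_{\mathcal X}$ is supported on such points, then any draw is an anchor and success means zero excess error.

Let $S(\gamma)$ be the least number of searches with which a deterministic learner always succeeds.

**Mistake bound.** Consider a complete binary tree of depth $n$ with points of $\mathcal X$ at its internal nodes. A branch $(x_1,y_1),\dots,(x_n,y_n)$ is *realized* by $w$ if $y_t\langle w,x_t\rangle>\gamma$ for all $t$.

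For $W\subseteq B$, let $p_n(W)$ be the largest fraction of branches of such a tree that are realized by members of $W$. This fraction is nonincreasing in $n$. Put
$$L(W)=\max\{n:p_n(W)=1\},\qquad L(\emptyset)=-1,\qquad M(\gamma)=L(B).$$
Then $M(\gamma)$ is the optimal mistake bound on sequences with margin $\gamma$ (Littlestone, 1988; Alon et al., 2021). It is finite, because vectors realizing different branches are at least $2\gamma$ apart.

## 3 The Relative Power of Search and CCQ

A CCQ names a finite set of unlabeled examples and a label. It returns a member of the set with that label, if there is one. Beygelzimer et al. ask whether CCQ can be substantially more powerful than Search. In the realizable case, its advantage is at most logarithmic, and the advantage in the other direction can be exponential.

**Proposition 1.** *Assume labels are noiseless.*

1. *A CCQ on $n$ points can be simulated with $1+\lceil\log n\rceil$ searches.*
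2. *For some class and some distribution on $n$ points, one CCQ identifies the target. There, reaching error below $1/n$ with probability $1/2$, using $s$ searches and $q$ labels of sampled points, requires $2^s(q+1)\ge n/2$.*
3. *For Euclidean halfspaces with margin $\gamma$ and $d\ge\gamma^{-2}$, some distribution requires $\Omega(\gamma^{-2})$ CCQ and Label queries for expected error $1/4$. For every distribution with that margin, $O(\log(1/\gamma))$ searches give error zero.*

*Proof.* (1) Test whether all $n$ points have the opposite label. If they do not, bisect the set with further tests.

(2) Let $\mathcal X=[n]\cup2^{[n]}$, and let $D_{\mathcal X}$ be uniform on $[n]$. Let $h_i$ be positive exactly on $i$ and on the sets that contain $i$. One CCQ finds $i$. If the target is not in $V$, Search may return the instance $\{j:h_j\in V\}$ with label $-1$, so each search has two possible answers. Fix the learner's randomness and follow the at most $2^s$ executions in which every label is $-1$. Each queries at most $q$ points and has one output. Hence the learner succeeds on at most $2^s(q+1)$ targets.

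(3) Let $n=\lceil\gamma^{-2}\rceil-1$. Take $D_{\mathcal X}$ uniform on $e_1,\dots,e_n$, and $w^*$ uniform in $\{\pm n^{-1/2}\}^n$. A CCQ that scans its set in order and stops at the first match exposes at most two new signs in expectation. After $t$ queries the expected error is at least $(n-2t)/(2n)$. The upper bound is proved in the next section. ∎

## 4 Linear Case

### 4.1 Bisecting a Nested Sequence

A *$\rho$-ladder of length $N$* is a sequence of compact convex sets $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_N=B$ such that, for every $k\ge1$,
$$u,v\in K_k,\quad\|u-v\|_*\ge\rho\quad\Longrightarrow\quad\tfrac12(u+v)\in K_{k-1}.$$
Algorithm 1 finds the first member of a ladder that contains the target. It then uses the counterexample to the member just below.

> **Algorithm 1** Ladder
>
> **Input:** anchor $x_0$; a $\rho$-ladder $(K_k)_{k\le N}$; number of passes $r$.
>
> 1. Test the label of $x_0$, and negate $x_0$ if it is negative. Let $A=\{w:\langle w,x_0\rangle=1\}$.
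> 2. By binary search, find the least power of two $R\in[1,2/\gamma]$ with Search$(RB\cap A)=\bot$. Set $\hat w\gets0$.
> 3. Repeat $r$ times:
>    - Let $V_k=(\hat w+RK_k)\cap A$ for each $k$.
>    - By binary search, find the least $k$ with Search$(V_k)=\bot$.
>    - Set $\hat w$ to any point of $V_k$ consistent with the counterexample returned for $V_{k-1}$. If $k=1$, take any point of $V_1$.
>    - Set $R\gets\rho R$.
> 4. Return $h_{\hat w}$.

**Theorem 1.** *For every norm on $\mathbb R^d$ and every $\gamma\le1/200$,*
$$c\log\frac{M(\gamma)}{\gamma}\ \le\ S(\gamma)\ \le\ C\log\frac{M(\gamma)}{\gamma},$$
*and Algorithm 1 attains the upper bound. The following also hold, where Label may be called at any point of $\mathcal X$.*

*(a) $S(\gamma)\le\log M(\gamma/208)+2\log(1/\gamma)+O(\log\log(1/\gamma))$.*

*(b) A deterministic learner that always succeeds with $s$ searches and $q$ labels has $2^s(s+q+1)\ge M(\gamma)$.*

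*(c) A randomized learner that succeeds with probability $1/2$ with $s$ searches and $q$ labels has $3^s2^q\ge1/(26\gamma)$.*

By (b), even $\sqrt{M}$ free labels leave $\frac12\log M-O(1)$ searches to be made.

**The $\ell_p$ examples.** Let $\Phi:B\to[0,1]$ be continuous and convex. Suppose that
$$\Phi\big(\tfrac{u+v}2\big)\le\tfrac12\big(\Phi(u)+\Phi(v)\big)-g\qquad\text{whenever }\|u-v\|_*\ge\rho.$$
Then the sets $K_k=\{\Phi\le(k-1)g\}$ form a $\rho$-ladder of length $\lceil1/g\rceil+1$. The table follows from Lemma 1 below, with $\rho=\gamma/2$ and $r=1$, together with (b) and (c).

| Norm on weights | $\Phi(w)$ | $g$ | $M(\gamma)\ge$ | $S(\gamma)$ |
|---|---|---|---|---|
| $\ell_p$, fixed $p\ge2$, $d\ge\gamma^{-p}$ | $\lVert w\rVert_p^p$ | $(\rho/2)^p$ | $\gamma^{-p}-1$ | $(p+o(1))\log(1/\gamma)$ |
| $\ell_1$, $d\ge3$ | $\lVert w\rVert_{1+1/\ln d}^2$ | $\rho^2/(4e^2\ln d)$ | $\lfloor\log d\rfloor$ | $\Theta(\log\log d+\log(1/\gamma))$ |
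| $\ell_\infty$ | $\lVert w\rVert_2^2/d$ | $\rho^2/(4d)$ | $d$ | $\Theta(\log(d/\gamma))$ |

The values of $g$ come from the uniform convexity inequalities for $\ell_p$ (Ball et al., 1994). The bounds on $M$ in the first and third rows come from shattering coordinate vectors. In the second row, the weights $e_1,\dots,e_d$ shatter $\lfloor\log d\rfloor$ sign vectors.

In these examples the only substantial computation is one convex program. Given the counterexample $(x,y)$, take $\hat w$ to maximize $y\langle w,x\rangle$ over $V_k$.

**The role of the anchor.** Without an anchor, a deterministic learner needs $d$ searches. To see this, let the adversary keep a subspace $F$, initially $\{0\}$, and a linear functional $z$ on $F$. If $V$ is unanimous at some $x\notin F$, the adversary adds $x$ to $F$, extends $z$ so that its sign at $x$ contradicts $V$, and returns $x$. Otherwise it answers according to $z$.

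After fewer than $d$ queries, some unit $u$ vanishes on $F$. Extend $z$ to $\mathbb R^d$. For small $t>0$, the normalizations of $u+tz$ and $-u+tz$ both fit all the answers, and they disagree at a point that has margin for both.

### 4.2 Proof of Theorem 1: Upper Bounds

Assume $x_0$ is positive, and let $\tilde w=w^*/\langle w^*,x_0\rangle\in A$. Then $1\le\|\tilde w\|_*<1/\gamma$.

**Lemma 1.** *Algorithm 1 makes at most $r\lceil\log N\rceil+\log\log(1/\gamma)+O(1)$ searches. It ends with $\|\hat w-\tilde w\|_*<2\rho^r\|\tilde w\|_*$, and it succeeds if $\rho^r\le\gamma/2$.*

*Proof.* Let $V\subseteq A$ be compact and convex. If $\tilde w\in V$, there is no counterexample. If $\tilde w\notin V$ and $V\neq\emptyset$, there are $z$ and $t$ with $\langle v,z\rangle>t>\langle\tilde w,z\rangle$ for all $v\in V$. A positive multiple of $z-tx_0$ is then a counterexample. So Search$(V)=\bot$ exactly when $\tilde w\in V$.

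Both binary searches are therefore valid, and Step 2 gives $\|\tilde w\|_*\le R<2\|\tilde w\|_*$.

Suppose a pass starts with $\|\hat w-\tilde w\|_*\le R$, so that $\tilde w\in V_N$. The new $\hat w$ and $\tilde w$ both lie in $V_k$. If they were at least $\rho R$ apart, their midpoint would lie in $V_{k-1}$. For $k=1$ this set is empty. For $k>1$, both points classify the counterexample correctly, so their midpoint does too, whereas no member of $V_{k-1}$ does. Hence the new distance is below $\rho R$, and the distance bound follows by induction.

Finally, a point with margin has $|\langle\tilde w,x\rangle|>\gamma\|\tilde w\|_*$. If $\rho^r\le\gamma/2$, then $\hat w$ gives it the same sign. ∎

**Lemma 2.** *For every norm and every $\gamma\le1/200$, there is a $104\gamma$-ladder of length $O\big(M(\gamma)\,\gamma^{-2}\log(1/\gamma)\big)$.*

*Proof.* Put $\rho=104\gamma$ and $M=M(\gamma)\ge1$. Let $B_0=B$ and
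$$B_{j+1}=\operatorname{conv}\{\tfrac12(u+v):u,v\in B_j,\ \|u-v\|_*\ge\rho\}.$$
These sets are compact, convex and decreasing. If $B_N=\emptyset$, then $K_k=B_{N-k}$ is a ladder. So it suffices to bound any $n\ge M$ for which $B_n\ne\emptyset$.

*A martingale.* Fix $w_0\in B_n$. Given $w_{t-1}\in B_{n-t+1}$, write it as a finite convex combination of midpoints of $\rho$-separated pairs in $B_{n-t}$. Draw one pair $(u_t,v_t)$ according to these weights. Choose $x_t\in\mathcal X$ with $\langle u_t-v_t,x_t\rangle\ge\rho$. Then draw a fair sign $\sigma_t$, and let $w_t=u_t$ if $\sigma_t=+1$ and $w_t=v_t$ otherwise.

The sequence $(w_t)$ is a martingale, so
$$\mathbb E\,\sigma_t\langle w_n,x_t\rangle=\mathbb E\,\sigma_t\langle w_t,x_t\rangle\ge52\gamma.$$

Choose $a\in\mathcal X$ and $a^*\in B$ with $\langle a^*,a\rangle=1$. Let $w=(w_n+3a^*)/4\in B$. Then $\langle w,a\rangle\in[\frac12,1]$, and $r_t:=\langle w,x_t\rangle/\langle w,a\rangle$ lies in $[-2,2]$. Since $\mathbb E\,\sigma_t\langle a^*,x_t\rangle=0$,
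$$\mathbb E\Big|\sum_{t\le n}\sigma_tr_t\Big|\ \ge\ \mathbb E\sum_{t\le n}\sigma_t\langle w,x_t\rangle\ \ge\ 13\gamma n.\tag{1}$$

*Predicting the $r_t$.* Let $G=\{-2,-2+6\gamma,-2+12\gamma,\dots\}\cap[-2,2]$, so that $|G|\le1/\gamma$. List the points $z_{t,\theta}=(x_t-\theta a)/3\in\mathcal X$, for $\theta\in G$, in order of $t$. We have
$$\langle w,z_{t,\theta}\rangle=\langle w,a\rangle(r_t-\theta)/3.$$
So $z_{t,\theta}$ has margin for $w$ whenever $|r_t-\theta|>6\gamma$.

For each set $J$ of at most $M$ positions in the list, define an expert. It keeps a set $U$, initially $B$. At a point $z$, its default label is a $y$ that maximizes $L(U_{z,y})$, where $U_{z,y}=\{u\in U:y\langle u,z\rangle>\gamma\}$. Outside $J$ it predicts $y$. At positions in $J$ it predicts $-y$ and replaces $U$ by $U_{z,-y}$.

Some expert is correct at every listed point that has margin for $w$. To find it, put a position in $J$ whenever the point has margin and the default is wrong. Then $w$ stays in $U$. Each replacement lowers $L(U)$, since $U_{z,+1}$ and $U_{z,-1}$ cannot both have the same value of $L$ as $U$. Hence $|J|\le M$.

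Let $r_t^J$ be the largest $\theta$ for which expert $J$ predicts $+1$ at $z_{t,\theta}$, or $-2$ if there is none. For the correct expert, $|r_t^J-r_t|\le12\gamma$ for all $t$.

*Comparison.* For fixed $J$, the value $r_t^J\in[-2,2]$ depends only on $x_1,\dots,x_t$, which are determined before $\sigma_t$. Thus $\sum_t\sigma_tr_t^J$ is sub-Gaussian with variance proxy $4n$. There are at most $m=(en/(\gamma M))^M$ experts, so
$$\mathbb E\Big|\sum_{t\le n}\sigma_tr_t\Big|\ \le\ 12\gamma n+\mathbb E\max_J\Big|\sum_{t\le n}\sigma_tr_t^J\Big|\ \le\ 12\gamma n+\sqrt{8n\ln(2m)}.$$
Together with (1), this gives $n\le8\gamma^{-2}\ln(2m)$. So $\lambda=n/M$ satisfies $\lambda\le8\gamma^{-2}\ln(2e\lambda/\gamma)$, which forces $\lambda=O(\gamma^{-2}\log(1/\gamma))$. ∎

For (a), apply Lemma 2 at margin $\gamma/208$ and use one pass. For the bound $C\log(M(\gamma)/\gamma)$, apply Lemma 2 at margin $\gamma$ and use ten passes. This suffices because $(104\gamma)^{10}\le\gamma/2$ when $\gamma\le1/200$.

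### 4.3 Proof of Theorem 1: Lower Bounds

A counterexample can carry arbitrarily many bits, so counting transcripts cannot prove (b). We show instead that a search roughly halves, at best, the depth of a mistake tree.

Call $W\subseteq B$ *$(s,q)$-learnable* if some deterministic learner succeeds on every target in $W$, under all valid answers, with at most $s$ searches and $q$ labels.

**Lemma 3.** *If $W$ is open, convex and $(s,q)$-learnable, then $p_{2^sn}(W)\le2^{s+q-n}$ for every $n\ge1$.*

*Proof.* We use induction on $s+q$ and consider the learner's first action. Put $\beta=2^{s+q-1-n}$; the goal is a bound of $2\beta$.

For $x\ne0$, let $W_x^\pm=\{w\in W:\pm\langle w,x\rangle>0\}$. These sets are open and convex. The members of $W$ that realize a given branch form an open set. So a branch realized in $W$ is also realized in $W_x^+$ or in $W_x^-$.

*The learner halts.* Every realized branch must follow the labels of the output classifier. At most one branch does, so the fraction is at most $2^{-n}$.

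*It calls Label$(x)$.* If $x=0$, then $W$ is $(s,q-1)$-learnable. Otherwise both sets $W_x^\pm$ are, and each realizes at most a $\beta$ fraction of branches.

*It calls Search$(V)$, and $V\subseteq x^\perp$ for some unit $x$.* All members of $V$ label both $x$ and $-x$ positive. So $(-x,-1)$ is a valid answer throughout $W_x^+$, and $(x,-1)$ is valid throughout $W_x^-$. Both sets are $(s-1,q)$-learnable. Since $p_n$ is nonincreasing in $n$, each realizes at most a $\beta$ fraction.

*It calls Search$(V)$, and $V$ spans $\mathbb R^d$.* Let $Q$ be the interior of the convex cone of positive combinations of members of $V$. Then $Q\ne\emptyset$, and its closure contains $V$. A target in $Q$ agrees with $V$ wherever $V$ is unanimous, so the answer for it is $\bot$. Hence $W\cap Q$ is $(s-1,q)$-learnable.

Take a tree of depth $2^sn$. For each node $\nu$ at depth $2^{s-1}n$, let $W_\nu$ be the open convex set of $w\in W$ that realize the path to $\nu$. By induction applied to $W\cap Q$, at most a $\beta$ fraction of these nodes have $W_\nu\cap Q\ne\emptyset$.

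Consider any other node with $W_\nu\ne\emptyset$, and separate $W_\nu$ from the cone $Q$. This gives a unit $x$ such that
$$\langle w,x\rangle<0\ \text{ for all }w\in W_\nu,\qquad\langle v,x\rangle\ge0\ \text{ for all }v\in V.$$
The single answer $(x,-1)$ is therefore valid for every target in $W_\nu$. So $W_\nu$ is $(s-1,q)$-learnable, and at most a $\beta$ fraction of the branches below $\nu$ are realized. The two kinds of nodes together contribute at most $2\beta$. ∎

To prove (b), take a tree of depth $M=M(\gamma)$ all of whose branches are realized in $B$. Let $x_0$ be its root, and let
$$W=\{w:\|w\|_*<1,\ \langle w,x_0\rangle>\gamma\}.$$
Then $x_0$ is an anchor for every target in $W$, so $W$ is $(s,q)$-learnable. Margins are strict, so realizing vectors can be shrunk slightly, which gives $p_{M-1}(W)=1$. Lemma 3 with $n=s+q+1$ now yields $M-1<2^s(s+q+1)$.

Part (c) uses a one-dimensional family of targets.

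**Lemma 4.** *Suppose $n$ targets lie on a line segment and no output is acceptable for two of them. A randomized learner that succeeds on each with probability $1/2$ has $3^s2^q\ge n/2$. This remains true if Search is confined to any fixed set of instances.*

*Proof.* The targets that agree with a labeled example form a prefix or a suffix of the segment. Among the available labeled examples that contradict all of $V$, choose one with the longest prefix and one with the longest suffix. Every target that has a counterexample is served by one of these two. So the oracle needs only three answers per query. Fix the learner's randomness so that it succeeds on half the targets, and count transcripts. ∎

Take $a,a^*$ as in Lemma 2. Choose $b\in B$ and $z\in\mathcal X$ with $\langle b,a\rangle=0$ and $\langle b,z\rangle=1$. The targets $w_t=(a^*+tb)/2$, for $t\in[0,1]$, share the anchor $a$. For $t_0\in[0,1]$, the point
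$$x=\tfrac13\big(z-(\langle a^*,z\rangle+t_0)a\big)\in\mathcal X$$
has $\langle w_t,x\rangle=(t-t_0)/6$. So targets whose parameters are at least $13\gamma$ apart disagree at a point that has margin for both. Lemma 4 with $n\ge1/(13\gamma)$ gives (c).

With $q=0$, part (b) gives $s\ge\frac12\log M(\gamma)$ and part (c) gives $s\ge c\log(1/\gamma)$. This completes the proof of Theorem 1. ∎

### 4.4 Searching a Finite Database

Now let $D_{\mathcal X}$ be uniform on the Euclidean unit sphere, with $d\ge4$. The searcher holds $m$ independent draws from $D_{\mathcal X}$. It returns an arbitrary counterexample among them, or $\bot$ if they contain none. There is no anchor and no margin assumption.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2)$ and $m\ge(Cd/(\epsilon\delta))^3$. There is a learner that, with probability $1-\delta$, finds a halfspace within error $\epsilon$ of the target using no labels and*
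$$O\Big(\Big(1+\frac d{\log m}\Big)\log\frac d{\epsilon\delta}\Big)$$
*searches. It takes $O(d)$ arithmetic operations per search and does not see the database.*

*Conversely, a randomized learner that reaches error $\epsilon$ with probability $1/2$, even one that sees the database, has*
$$s\log(2m+1)+q\ge(d-1)\log(c/\epsilon)\qquad\text{and}\qquad s\log3+q\ge\log(c/\epsilon).$$

The proof is in Appendix B. For constant $\delta$ and small $\epsilon\le1/d$, the number of searches needed without labels is thus $\Theta\big((1+d/\log m)\log(1/\epsilon)\big)$. A database of polynomial size already replaces $d\log(1/\epsilon)$ labels by $O(d+\log(1/\epsilon))$ searches. Removing the dimension altogether takes a database of exponential size.

## 5 Nonlinear Case

Let $\mathcal X=\mathbb R^d$ with the Euclidean norm, and let $D_{\mathcal X}$ be supported in the unit ball. Let $H$ be any class that contains $h^*$ and the affine halfspaces. Write $P_U$ for orthogonal projection onto $U$. We assume two things:

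- $h^*=h^*\circ P_E$ for an unknown subspace $E$ of dimension at most $k$.
- The restriction of $H$ to any subspace of dimension at most $k$ has VC dimension at most $\Delta$.

Call $x$ *robust* if $h^*$ is constant on the closed ball of radius $\gamma\le1/2$ around $x$. We assume no smoothness or convexity of the decision boundary.

Search can *probe* an ellipsoid $Q$ for a label $y$. To do so, submit all halfspaces that label all of $Q$ with $y$. They are unanimous exactly on $Q$. So the answer is a point of $Q$ with label $-y$, or $\bot$ if there is none.

Algorithm 2 learns on a subspace $U$. When that fails, it uses probes to find a new direction close to $E$. Put $\tau=\gamma/2$ and $\beta=\frac14(\tau^2/3)^{2k+2}$.

> **Algorithm 2** Span
>
> **Input:** $k$, $\gamma$, sample size $n$. Start with $U=\{0\}$ and repeat:
>
> 1. Draw fresh unlabeled points $x_1,\dots,x_n$. Use tests to find $h\in H$ that agrees with $h^*$ on $P_Ux_1,\dots,P_Ux_n$.
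> 2. Test $\{(x_i,h(P_Ux_i)):i\le n\}$. If the answer is $\bot$, return $h\circ P_U$. Otherwise bisect to find a sample point $x$ with $y:=h^*(x)\ne h^*(P_Ux)$.
> 3. Let $\phi(v)=\|P_{U^\perp}v\|^2+\tau^{-2}\|P_Uv\|^2$. Set $(a,b)\gets(0,1)$ and $v\gets P_Ux-x$.
> 4. While $b-a>\beta$: put $t=(a+b)/2$ and probe $x+\{\phi\le t\}$ for $y$. On $\bot$, set $a\gets t$. On a counterexample $x'$, set $b\gets t$ and $v\gets x'-x$.
> 5. Set $U\gets U+\operatorname{span}(v)$.

**Theorem 3.** *Let $\epsilon,\delta\in(0,1/2)$ and $n=\lceil C(\Delta\log(1/\epsilon)+\log(k/\delta))/\epsilon\rceil$. Suppose a draw from $D_{\mathcal X}$ is robust except with probability $\delta/(4kn)$. Then with probability $1-\delta$, Algorithm 2 returns a classifier that disagrees with $h^*$ on mass at most $\epsilon$. It uses no labels and*
$$O\big(k\Delta\log n+k^2\log(1/\gamma)\big)$$
*searches.*

*Given an oracle that finds a member of $H$ consistent with a labeled sample, a variant runs in polynomial time. Its expected number of searches obeys the same bound with $\log^3n$ in place of $\log n$.*

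The proof is in Appendix C.

**Neural network example.** Consider ReLU networks of depth $\ell$ with $k$ first-layer units and $P$ further parameters. On a $k$-dimensional subspace they have $O(k^2+P)$ parameters, so $\Delta=O((k^2+P)\ell\log(k+P))$ (Bartlett et al., 2019). The input dimension affects the number of searches only through $\log(1/\gamma)$. In contrast, the VC dimension of the class, and with it the label bounds of Beygelzimer et al., is at least $d$.

## 6 Discussion

For linear classifiers, a good counterexample is one that refutes the last member of a ladder not containing the target. Finding that member costs the logarithm of $M/\gamma$, and no deterministic use of Search does better by more than a constant factor.

This also bears on the cost of the oracle. A searcher that is complete over the whole instance space can do the work of exponentially many class conditional queries, so it should not be regarded as a weak oracle. Theorem 2 shows how its power grows with its reach in the uniform case.

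Two questions remain open. First, our $\log M$ lower bound is for deterministic learners. For randomized learners we have only $\Omega(\log(1/\gamma))$, which is tight when $M$ is polynomial in $1/\gamma$. Can randomization help in other norms? Second, we do not know which distributions besides the uniform one admit the database bound of Theorem 2.

## Appendix A: Basic Facts Used in Proofs

**Fact 1** (see Blumer et al., 1989). A family of sets with VC dimension $\Delta$ induces at most $(n+1)^\Delta$ patterns on $n$ points. For $\alpha\le1/2$, an i.i.d. sample of size $C(\Delta\log(1/\alpha)+\log(1/\delta))/\alpha$ meets every member of mass at least $\alpha$, with probability $1-\delta$.

**Fact 2.** Let $x$ be uniform on the unit sphere in $\mathbb R^d$, with $d\ge4$. For a unit vector $w$, $\Pr[|\langle w,x\rangle|\le t/\sqrt d]\le t$. The projection of $x$ onto a plane has density $\frac{d-2}{2\pi}(1-r^2)^{(d-4)/2}$ at radius $r<1$.

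## Appendix B: Proof of Theorem 2

**Algorithm.** Let
$$\kappa^2=\tfrac1{10}\min\{1,(\ln m)/d\},\qquad\theta_i=2^{-i},\qquad\rho_i=\tfrac\kappa2\sin(\theta_i/2).$$
Keep a unit vector $w$. In phase $i=1,\dots,\lceil\log(1/\epsilon)\rceil$, repeatedly search against the ball of radius $\rho_i$ around $w$. On a counterexample $(x,y)$, replace $w$ by the normalization of $w+\rho_iyx$. On $\bot$, end the phase.

In the first phase, alternate between two copies, started at a random unit vector and at its negation. Keep the copy that first receives $\bot$.

Take $\|w^*\|=1$, and let $\theta$ be the angle between $w$ and $w^*$.

**The answer $\bot$ certifies $\theta\le\theta_i$.** Suppose $\theta>\theta_i$, and put $\sigma=\sin(\theta/2)$. There are orthonormal $u,v$ with
$$w^*=\cos(\theta/2)\,v+\sigma u,\qquad w=\cos(\theta/2)\,v-\sigma u.$$
Every point of $Z=\{x:\langle w^*,x\rangle>0,\ \langle w,x\rangle<-\rho_i\}$ is a counterexample. The set $Z$ contains all $x$ with $\langle u,x\rangle\in[\kappa,2\kappa]$ and $|\langle v,x\rangle|<\kappa\sigma/2$.

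This rectangle has area $\kappa^2\sigma$, and on it $r^2\le5\kappa^2\le1/2$. By Fact 2 and the inequality $1-z\ge e^{-2z}$ on $[0,\frac12]$, the mass of $Z$ is at least
$$\frac{d-2}{2\pi}\,\kappa^2\sigma\,e^{-5\kappa^2d}\ \ge\ c\,\epsilon\,m^{-1/2}.$$
Intersections of two halfspaces have VC dimension $O(d)$. By Fact 1 and the lower bound on $m$, with probability $1-\delta/2$ the database meets all such sets simultaneously. On this event, phase $i$ ends only when $\theta\le\theta_i$. The final error $\theta/\pi$ is then at most $\epsilon$.

**Counterexamples make progress.** A counterexample has $y\langle w,x\rangle\le-\rho_i$ and $y\langle w^*,x\rangle\ge0$. Hence
$$\|w+\rho_iyx\|^2\le1-\rho_i^2,\qquad\langle w^*,w+\rho_iyx\rangle\ge\cos\theta.$$
So when $\cos\theta>0$, each update multiplies it by at least $e^{\rho_i^2/2}$.

By Fact 2, with probability $1-\delta/2$ one copy starts with $\cos\theta\ge\delta/(2\sqrt d)$. The first phase then takes $O(\kappa^{-2}\log(d/\delta))$ searches. Each later phase starts with $\ln(1/\cos\theta)\le4\theta_i^2$ and takes $O(\kappa^{-2})$ searches. Summing over phases gives the upper bound.

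**Lower bounds.** By a volume argument, there are $(c/\epsilon)^{d-1}$ halfspaces with pairwise disagreement above $2\epsilon$. Fix the database and the learner's randomness so that it succeeds on half of them. A search has at most $2m+1$ answers, so counting transcripts gives the first inequality. For the second, apply Lemma 4 to $\Omega(1/\epsilon)$ evenly spaced targets $e_1+te_2$ with $t\in[0,1]$. ∎

## Appendix C: Proof of Theorem 3

Except with probability $\delta/2$, all points drawn in the first $k+1$ rounds are robust. Assume that this is so.

**Lemma 5.** *Step 5 is executed at most $k$ times.*

*Proof.* Let $\eta_j=\max\{\|P_Uz\|:z\in E^\perp,\ \|z\|\le1\}$ after $j$ executions. We show by induction that $\dim U=j$ and $\eta_j\le(3/\tau^2)^j\sqrt\beta$. Initially $\eta_0=0$.

Step 4 maintains three invariants: $h^*=y$ on $x+\{\phi\le a\}$, $h^*(x+v)=-y$, and $\phi(v)\le b\le1$. In particular $\|P_Uv\|\le\tau$. Since $x$ is robust, $\|v\|>2\tau$, and so $\|P_{U^\perp}v\|>\tau$. Step 5 therefore adds the unit direction $u=P_{U^\perp}v/\|P_{U^\perp}v\|$.

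Let $z\in E^\perp$ be a unit vector. For every real $t$, the point $x+v+tz$ has label $-y$. Hence
$$\phi(v+tz)>a\ge\phi(v)-\beta.$$
Minimizing this quadratic over $t$ gives
$$\big|\langle P_{U^\perp}v,z\rangle+\tau^{-2}\langle P_Uv,P_Uz\rangle\big|\le\sqrt{\beta\,\phi(z)}\le\sqrt\beta/\tau.$$
The second term on the left has magnitude at most $\eta_j/\tau$. Therefore $|\langle u,z\rangle|\le(\sqrt\beta+\eta_j)/\tau^2$, and
$$\eta_{j+1}\le\eta_j+(\sqrt\beta+\eta_j)/\tau^2\le(3/\tau^2)^{j+1}\sqrt\beta.$$

After $k+1$ executions we would have $\eta_{k+1}\le1/2$. But a subspace of dimension $k+1$ contains a unit vector of $E^\perp$, which forces $\eta_{k+1}=1$. ∎

**Error.** In each round, $U$ is fixed before the sample is drawn, and $\{h\circ P_U:h\in H\}$ has VC dimension at most $\Delta$. The returned classifier agrees with $h^*$ on the sample. Fact 1 and a union bound over $k+1$ rounds give disagreement at most $\epsilon$, except with probability $\delta/2$.

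**Searches.** For Step 1 we use the halving argument of Kontonis et al. (2024). Keep the set of label patterns on the projected sample that are still possible, and suppose at least two remain. Fix labels one point at a time, always taking the majority label among the patterns that match so far.

The matching fraction falls by at most half at each step, and it ends at or below $1/2$. So at some step it lies in $(1/3,2/3]$. Testing the labels fixed up to that step removes at least a third of the patterns. By Fact 1, $O(\Delta\log n)$ tests suffice.

Step 2 takes $O(\log n)$ tests. Step 4 takes $\lceil\log(1/\beta)\rceil=O(k\log(1/\gamma))$ probes. There are at most $k+1$ rounds, which gives the stated bound.

**Efficient variant.** Stop after at most $k+1$ rounds, and implement Step 1 as follows. Keep a hypothesis consistent with the labeled prefix of the projected sample. Find its first error with $O(\log n)$ tests, and refit on the prefix that ends there.

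The hypothesis in force at position $i$ depends only on earlier points and is consistent with all of them. By Fact 1, it errs at position $i$ with probability $O(\Delta\log(i+1)/i)$. So each round has $O(\Delta\log^2n)$ refits and $O(\Delta\log^3n)$ tests in expectation. Every query is described by a labeled sample or an ellipsoid, and all remaining steps are linear algebra. ∎
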